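# A SHORT PROOF OF THE ERROR BOUNDS FOR REGULARIZED INSTRUMENTAL VARIABLES ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim (2004) stated error bounds for the ordinary, iterated and generalized Tikhonov methods and for Showalter's method, when the operator is estimated and the structural function has abstract smoothness of order $\mu>0$. Each method had its own proof. This paper treats all four with one telescoping sum, applied after the spectrum of the true operator is cut at the regularization parameter. The only tool is the spectral theorem. The three Tikhonov theorems are recovered for every $\mu>0$, and the Showalter theorem for $\mu\le1/2$. For $\mu>1/2$ we show that the Showalter theorem is false as stated, and prove a corrected bound. The same argument gives mean-square rates for kernel estimates, when regressors and instruments have a smooth joint density with bounded marginals.

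## 1 Introduction

When a regressor is endogenous, the relation of economic interest is no longer a conditional mean, and has to be recovered with the help of instruments. Consider the model

$$Y=m_0(X)+\varepsilon,\qquad E(\varepsilon|W)=0,\tag{1}$$

with $X=(Z,W_1)$ and $W=(W_1,W_2)$. The structural function solves $Tm_0=h_0$, where

$$(Tm)(w)=\int m(z,w_1)f_{Z,W}(z,w)\,dz,\qquad h_0(w)=\int yf_{Y,W}(y,w)\,dy.$$

The equation is ill-posed, and both $T$ and $h_0$ are unknown. Given preliminary estimates $\widehat T$ and $\widehat h$, and a bounded approximation $U_\alpha(\lambda)$ of $1/\lambda$, the regularized instrumental variables (IV) estimator is

$$\widehat m_\alpha=U_\alpha(\widehat T^*\widehat T)\widehat T^*\widehat h.\tag{2}$$

Estimation of (1) was developed by Newey and Powell (2003), Hall and Horowitz (2005), and Darolles, Fan, Florens and Renault (2011). The central result of Kim (2004), his Theorems 4.1–4.4, bounds the error of (2) for four choices of $U_\alpha$, when $m_0$ lies in the range of $(T^*T)^\mu$.

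The difficulty is that smoothness is expressed through $T$, whereas the estimator is built from $\widehat T$. We know of three earlier ways to connect the two.

- The first compares the regularized operators formed from $T$ and $\widehat T$, one method at a time. Kim does this with a resolvent identity, two inductions and a double power series. Jin and Tautenhahn (2009) assume comparisons of this kind and verify them in examples.
- The second compares fractional powers of $T^*T$ and $\widehat T^*\widehat T$; see Vainikko and Veretennikov (1986), Plato and Vainikko (1990), and Mathé and Pereverzev (2003). It covers general methods, but rests on perturbation inequalities for fractional powers or operator monotone functions.
- The third, and the shortest we know, was used in learning theory by Gupta and Sivananthan (2025). They dominate the residual of a general method by a power of a resolvent, and then expand the difference between the estimated and true resolvent powers. The Cordes inequality handles any fractional part of the power.

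This paper makes none of these comparisons. We discard the part of $m_0$ on which $T^*T\le\alpha$, at a cost of order $\alpha^\mu$. The remainder can be divided by $T^*T$ any number of times, so one telescoping sum of integer powers finishes the proof. No resolvent identity or perturbation inequality is used, and $\widehat T-T$ need not be small. Moreover, $\widehat T-T$ and its adjoint act only on nonrandom vectors, so mean-square rates follow from ordinary variance calculations.

We recover Kim's Theorems 4.1–4.3 in full, including their restricted operator norms, and his Theorem 4.4 for $\mu\le1/2$. The remaining case of Theorem 4.4 is false, and we give a counterexample and a corrected bound. His identification, consistency and lower-bound results are separate statements, which we do not reprove.

The ingredients are familiar. The way we split the error and the operator $\widehat T^*\widehat T-T^*T$ is that of Kim's Theorem 3.3, where $\mu=1$. Cutting the spectrum at $\alpha$ is standard when $T$ is known (Engl, Hanke and Neubauer, 1996). Replacing a solution by a smoother neighbor is the idea behind approximate source conditions (Hofmann, 2006). Rates in terms of $\|\widehat T-T\|$ are also known, from the second approach above and, in econometrics, from Johannes, Van Bellegem and Vanhems (2011) and Babii and Florens (2018). Our contribution is the short route to the bounds, together with the correction.

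Section 2 states the general bound. Section 3 applies it to the four methods, and Section 4 to kernel estimates. Proofs are in the appendices; Appendix A.1 contains the whole proof of the general bound.

*Notations:* $A=T^*T$, $\widehat A=\widehat T^*\widehat T$, $\Delta=\widehat T-T$, and $r_\alpha(\lambda)=1-\lambda U_\alpha(\lambda)$. The range of an operator is denoted by $\mathcal R(\cdot)$.

## 2 A General Bound for Regularization with an Estimated Operator

In Sections 2 and 3, $T$ and $\widehat T$ are arbitrary bounded operators from $L^2(\mathcal X)$ to $L^2(\mathcal W)$, $\widehat h\in L^2(\mathcal W)$ is arbitrary, and $\alpha>0$. Any two real Hilbert spaces would serve equally well. Inequalities without expectations hold for every realization of the estimates.

**C.2.1** The function $U_\alpha$ is real, bounded and Borel on $[0,\|\widehat A\|]$. For an integer $q\ge1$ and a constant $c$, it satisfies on this interval

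$$\text{(i)}\ \ \sqrt\lambda\,|U_\alpha(\lambda)|\le c/\sqrt\alpha,\qquad\text{(ii)}\ \ \lambda^\nu|r_\alpha(\lambda)|\le c\,\alpha^\nu\quad\text{for }0\le\nu\le q.$$

It suffices to check (ii) at $\nu=0$ and $\nu=q$, since $x^\nu\le\max(1,x^q)$. For small $\alpha$, Kim's Conditions 3.1 and 3.2, with qualification at least $q$, imply C.2.1. In particular, (i) is the geometric mean of his bounds on $|\lambda U_\alpha|$ and $|U_\alpha|$.

Let $\delta=\|\widehat h-\widehat Tm_0\|$ be the composite error of the preliminary estimates. The first result requires no smoothness.

**Lemma 2.1** *Assume C.2.1 and put $u_0=m_0$. For any $u_1,\dots,u_q\in L^2(\mathcal X)$,*

$$\|\widehat m_\alpha-m_0\|\le c\Big\{\frac{\delta}{\sqrt\alpha}+\alpha^q\|u_q\|+\sum_{j=1}^q\alpha^{j-1}\big(\|u_{j-1}-Au_j\|+\sqrt\alpha\,\|\Delta u_j\|+\|\Delta^*Tu_j\|\big)\Big\}.\tag{3}$$

To describe smoothness, let $\mathcal M_\mu=\mathcal R(A^\mu)$, $\mathcal M_{\mu,\rho}=\{A^\mu v:\|v\|\le\rho\}$, and $\mathcal M_\infty=\bigcap_{\mu>0}\mathcal M_\mu$. The operator errors need to be measured only on smooth functions:

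$$\eta=\sup_{u\in\mathcal M_\infty,\ \|u\|\le1}\|\Delta u\|,\qquad\eta_*=\sup_{h\in T(\mathcal M_\infty),\ \|h\|\le1}\|\Delta^*h\|.$$

**Theorem 2.2** *Assume C.2.1. Let $m_0\in\mathcal M_{\mu,\rho}$ with $\mu>0$, and put $\kappa=\max(1,\|T\|^{2\mu})$.*

*(i) It holds that*

$$\|\widehat m_\alpha-m_0\|\le\frac{c\,\delta}{\sqrt\alpha}+c\kappa\rho\Big\{2\alpha^{\min(\mu,q)}+q\,\alpha^{\min(\mu-1/2,\,1/2)}\eta+q\,\alpha^{\min(\mu-1/2,\,0)}\eta_*\Big\}.\tag{4}$$

*(ii) Suppose that only $\widehat T$ and $\widehat h$ are random, and that C.2.1 holds almost surely. Then (4) remains valid when $\|\widehat m_\alpha-m_0\|$, $\|\widehat h-\widehat Tm_0\|$, $\|\Delta u\|$ and $\|\Delta^*h\|$ are each replaced by $(E\|\cdot\|^2)^{1/2}$. The suprema defining $\eta$ and $\eta_*$ stay outside the expectation.*

**Remark 2.1** Put

$$s=\min(\mu,q),\qquad t=\max(s,1/2),\tag{5}$$

so that $\min(\mu-1/2,0)=s-t$. Suppose that $\delta=O_p(\delta_n)$ with $\delta_n\to0$, and that $\max(\eta,\eta_*)=O_p(\delta_n^{2t/(2s+1)})$. With $c$ fixed and $\alpha=\delta_n^{2/(2s+1)}$, every term of (4) is $O_p(\delta_n^{2s/(2s+1)})$. For $\mu\le q$, this is the rate that Kim calls quasi-optimal. ■

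## 3 Convergence Rates of the Four Regularization Methods

With $x=\lambda/\alpha$, the methods are defined by the following residuals.

| Method | $r_\alpha(\lambda)$ | C.2.1 holds with |
|---|---|---|
| Ordinary Tikhonov | $(1+x)^{-1}$ | $q=1$, $c=1$ |
| Iterated Tikhonov of order $q$ | $(1+x)^{-q}$ | the same $q$, $c=\sqrt q$ |
| Generalized Tikhonov of order $q$ | $(1+x^q)^{-1}$ | the same $q$, $c=\sqrt q$ |
| Showalter | $e^{-x}$ | any integer $q\ge1$, $c=q!$ |

To verify the last column, note that $0\le1-r_\alpha\le\min(1,qx)\le\sqrt{qx}$ in each row. Hence $|r_\alpha|\le1$ and $\sqrt{\alpha\lambda}\,U_\alpha=(1-r_\alpha)/\sqrt x\le\sqrt q$. Also, $x^qr_\alpha\le1$ in the first three rows, and $x^qe^{-x}\le q!$ in the last.

### 3.1 Tikhonov Methods

**Corollary 3.1** *Let $m_0=A^\mu v$, with $\|v\|\le\rho$ and $\mu>0$.*

*(i) The ordinary ($q=1$), iterated and generalized Tikhonov estimators of order $q$ satisfy (4) with $c=\sqrt q$.*

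*(ii) With $u=(\alpha I+A)^{-1}m_0$, the ordinary Tikhonov estimator also satisfies*

$$\|\widehat m_\alpha-m_0\|\le\frac\delta{\sqrt\alpha}+2\alpha^{\min(\mu,1)}\|A^{\max(\mu-1,0)}v\|+\sqrt\alpha\,\|\Delta u\|+\|\Delta^*Tu\|.$$

**Remark 3.1** Kim's Theorems 4.1(ii), 4.2 and 4.3 assert (4), up to a constant, with two replacements. In place of $\eta$ he has the norm of $\Delta$ on $\mathcal M_{\max(\mu-1,0)}$, and in place of $\eta_*$ the norm of $\Delta^*$ on $T^{*-1}(\mathcal M_{\max(\mu,1/2)})$. These spaces contain $\mathcal M_\infty$ and $T(\mathcal M_\infty)$ respectively, so part (i) implies all three statements.

Part (ii) implies his Theorem 4.1(i) for $\alpha\le1$. Under his normalization, the last two terms carry the factors $\alpha^{1/2-|\mu-1|}$ and $\alpha^{-|\mu-1/2|}$, which are at least as large as ours. ■

### 3.2 Showalter's Method

Here $q$ can be taken to be $\lceil\mu\rceil$, so the regularization bias does not saturate.

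**Corollary 3.2** *For $m_0\in\mathcal M_{\mu,\rho}$ with $\mu>0$, Showalter's estimator satisfies*

$$\|\widehat m_\alpha-m_0\|\le C\Big\{\frac\delta{\sqrt\alpha}+\alpha^\mu+\alpha^{\min(\mu-1/2,\,1/2)}\eta+\alpha^{\min(\mu-1/2,\,0)}\eta_*\Big\},\tag{6}$$

*where $C$ depends only on $\mu$, $\rho$ and $\|T\|$.*

Kim's Theorem 4.4 asserts, for all $\mu>0$, that

$$\|\widehat m_\alpha-m_0\|\le C\Big\{\frac\delta{\sqrt\alpha}+\alpha^\mu+\alpha^{\mu-1/2}\big(\|\Delta\|+\|\Delta^*\|\big)\Big\}.\tag{7}$$

For $\mu\le1/2$, this follows from (6). For $\mu>1/2$, it would multiply the operator error by a factor that vanishes with $\alpha$. The next result shows that no estimator of the form (2) achieves this.

**Proposition 3.3** *Let $T$ be compact and one-to-one on an infinite-dimensional space, and let $\mu,\rho>0$. There is a nonzero $m_0\in\mathcal M_{\mu,\rho}$ with the following property. For each $\theta\in(0,1]$, some finite-rank $\widehat T$ satisfies $\widehat Tm_0=Tm_0$ and $\|\Delta\|\le2\theta\|T\|$, while*

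$$\|\widehat m_\alpha-m_0\|\ge\theta\|m_0\|/\sqrt2\qquad\text{for every }U_\alpha\text{ and every }\widehat h.$$

**Remark 3.2** Take $\widehat h=Tm_0$ and $\theta=\sqrt\alpha$. Then $\delta=0$, so the right side of (7) is $O(\alpha^\mu)$. The left side is at least a fixed positive multiple of $\sqrt\alpha$. Letting $\alpha\to0$ disproves (7) for every $\mu>1/2$.

For $\mu\ge1/2$, the factor $\alpha^0$ multiplying $\eta_*$ in (4) and (6) is therefore the natural one. When $\mu>1/2$, the same example shows that it cannot be replaced by any factor tending to zero. Showalter's method still attains the quasi-optimal rate for every $\mu$, under the side condition of Remark 2.1. ■

## 4 Kernel IV Estimates

We now apply Theorem 2.2(ii) when $X\in\mathbb R^{d_1}$ and $W\in\mathbb R^{d_2}$ have no common elements, so that $T:L^2(\mathbb R^{d_1})\to L^2(\mathbb R^{d_2})$. Let $K_g$ be the product kernel with bandwidth $g$ formed from a univariate kernel $K$, and let $*$ denote convolution. The preliminary estimates are

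$$\widehat h=\frac1n\sum_{i=1}^nK_{g_2}(W_i-\cdot)\,Y_i,\qquad\widehat Tu=\frac1n\sum_{i=1}^nK_{g_2}(W_i-\cdot)\,(K_{g_1}*u)(X_i).$$

**C.4.1** The observations are i.i.d. and satisfy (1), with $E\varepsilon^2<\infty$. The density $f$ of $(X,W)$ has bounded marginals. It has square-integrable weak derivatives on $\mathbb R^{d_1+d_2}$ of orders $0,\dots,p$, for an integer $p\ge1$.

**C.4.2** The kernel $K\in L^1\cap L^2$ is symmetric, with $\int K=1$, $\int x^jK(x)dx=0$ for $1\le j<p$, and $\int|x|^p|K(x)|dx<\infty$.

**Theorem 4.1** *Assume C.4.1 and C.4.2, and let C.2.1 hold almost surely for $0<\alpha\le1$, with fixed $c$ and $q$. Let $m_0\in\mathcal M_{\mu,\rho}$ with $\mu>0$, and define $s,t$ by (5). For nonrandom $g_1,g_2>0$ and $\alpha\in(0,1]$,*

$$(E\|\widehat m_\alpha-m_0\|^2)^{1/2}\le C\Big\{\alpha^{-1/2}\big[(ng_2^{d_2})^{-1/2}+g_1^p\big]+\alpha^s+\alpha^{s-t}\big[(ng_1^{d_1})^{-1/2}+g_2^p\big]\Big\},\tag{8}$$

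*where $C$ does not depend on $n$, $g_1$, $g_2$ or $\alpha$.*

*Suppose also that $d_1\le\min(d_2,2p)$. Put $N=(2s+1)p+td_2$ and $N_1=4tp+(2s+1)d_1$. Under the choice*

$$g_1=n^{-(2s+1)/N_1},\qquad g_2=n^{-t/N},\qquad\alpha=n^{-p/N},$$

*the right side of (8) is $O(n^{-sp/N})$.*

**Remark 4.1** These are the rates in Kim's Theorems 5.5 and 5.6(ii), and in his Theorem 5.6(i) for $\mu\le1/2$, now in mean square. We do not claim the faster rate of his Theorem 5.6(i) for $\mu>1/2$, which he derived from (7).

Bounded marginals are not among his listed conditions, although his variance calculation uses them. The exclusion of common elements applies only to this section. ■

## A Appendices

### A.1 Section 2

We use two consequences of the spectral theorem. For a bounded operator $G$ and a bounded real Borel function $\varphi$,

$$\|\varphi(G^*G)\|\le\sup|\varphi(\lambda)|,\qquad\|G\varphi(G^*G)\|=\|\varphi(G^*G)G^*\|\le\sup\sqrt\lambda\,|\varphi(\lambda)|,\tag{9}$$

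with suprema over $[0,\|G\|^2]$. The second follows from the first, since $\|B\|^2=\|B^*B\|$ for $B=G\varphi(G^*G)$.

**Proof of Lemma 2.1** By (2),

$$\widehat m_\alpha-m_0=U_\alpha(\widehat A)\widehat T^*(\widehat h-\widehat Tm_0)-r_\alpha(\widehat A)m_0.$$

The first term has norm at most $c\delta/\sqrt\alpha$, by (9) and C.2.1(i). For the second, telescope and substitute $\widehat A=A+\widehat T^*\Delta+\Delta^*T$:

$$\begin{aligned}m_0&=\widehat A^qu_q+\sum_{j=1}^q\widehat A^{j-1}(u_{j-1}-\widehat Au_j)\\&=\widehat A^qu_q+\sum_{j=1}^q\widehat A^{j-1}\big[(u_{j-1}-Au_j)-\widehat T^*\Delta u_j-\Delta^*Tu_j\big].\end{aligned}$$

Apply $r_\alpha(\widehat A)$. By (9) and C.2.1(ii),

$$\|r_\alpha(\widehat A)\widehat A^k\|\le c\alpha^k\ \ (0\le k\le q),\qquad\|r_\alpha(\widehat A)\widehat A^{j-1}\widehat T^*\|\le c\alpha^{j-1/2}\ \ (1\le j\le q).$$

The triangle inequality gives (3). ■

**Proof of Theorem 2.2** (i) Write $m_0=A^\mu v$ with $\|v\|\le\rho$. In (3), take

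$$u_j=\varphi_j(A)v,\qquad\varphi_j(\lambda)=\lambda^{\mu-j}\,1\{\lambda>\alpha\},\qquad j=1,\dots,q.$$

Each $u_j$ belongs to $\mathcal M_\infty$, because $\varphi_j$ vanishes near zero. Thus $\|\Delta u_j\|\le\eta\|u_j\|$ and $\|\Delta^*Tu_j\|\le\eta_*\|Tu_j\|$.

On $[0,\|T\|^2]$ we have $\lambda^a\le\kappa$ for $0\le a\le\mu$. The differences $u_{j-1}-Au_j$ vanish for $j\ge2$, and

$$\|u_0-Au_1\|=\|A^\mu1\{A\le\alpha\}v\|\le\kappa\rho\,\alpha^{\min(\mu,q)}.$$

For $\alpha<\lambda\le\|T\|^2$, we have $\alpha^{j-1}\varphi_j(\lambda)\le\lambda^{\mu-1}$, and $\lambda^a\le\kappa\alpha^{\min(a,0)}$ for every real $a\le\mu$. Taking $a=\mu-q$, $\mu-1$ and $\mu-1/2$, and using (9), we obtain

$$\begin{aligned}\alpha^q\|u_q\|&\le\kappa\rho\,\alpha^{\min(\mu,q)},\\\alpha^{j-1/2}\|u_j\|&\le\kappa\rho\,\alpha^{\min(\mu-1/2,\,1/2)},\\\alpha^{j-1}\|Tu_j\|&\le\kappa\rho\,\alpha^{\min(\mu-1/2,\,0)}.\end{aligned}$$

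Substitution in (3) gives (4).

(ii) The vectors $u_j$ are nonrandom. Apply Minkowski's inequality to (3), and then use the same estimates. ■

### A.2 Section 3

**Proof of Corollaries 3.1 and 3.2** Corollaries 3.1(i) and 3.2 are Theorem 2.2 with the constants in the table, taking $q=\lceil\mu\rceil$ for Showalter's method.

For Corollary 3.1(ii), use (3) with $q=c=1$ and $u_1=u$. Then $m_0-Au=\alpha u$, and the claim follows from

$$\frac{\alpha\lambda^\mu}{\alpha+\lambda}\le\alpha^{\min(\mu,1)}\lambda^{\max(\mu-1,0)}.\qquad■$$

**Proof of Proposition 3.3** Let $Te_k=\sigma_k\psi_k$ be a singular system, with $\sigma_1=\|T\|$ and $\sigma_k\downarrow0$. Put $m_0=A^\mu(\rho e_1)=\rho\sigma_1^{2\mu}e_1$. Choose $J\ge1$ with $\sigma_{J+1}\le\theta\sigma_1$, and define

$$\widehat Tu=\sum_{k\le J}\sigma_k\langle u,e_k\rangle\psi_k+\theta\sigma_1\langle u,e_{J+1}\rangle\psi_1.$$

Then $\widehat Tm_0=Tm_0$ and $\|\Delta\|\le\sigma_{J+1}+\theta\sigma_1\le2\theta\|T\|$.

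The vector $z=\theta e_1-e_{J+1}$ satisfies $\widehat Tz=0$, so $\langle\widehat m_\alpha,z\rangle=U_\alpha(0)\langle\widehat h,\widehat Tz\rangle=0$. Therefore

$$\|\widehat m_\alpha-m_0\|\ge\frac{|\langle m_0,z\rangle|}{\|z\|}=\frac{\theta\|m_0\|}{\sqrt{1+\theta^2}}\ge\frac{\theta\|m_0\|}{\sqrt2}.\qquad■$$

### A.3 Section 4

**Proof of Theorem 4.1** Here $\delta$, $\eta$ and $\eta_*$ have their mean-square meanings.

*Step I (biases).* By C.4.2, the Fourier transform $\widetilde K$ is bounded and satisfies $|1-\widetilde K(\xi)|\le C|\xi|^p$. Plancherel's theorem and C.4.1 then give

$$\|f-(K_{g_1}\otimes K_{g_2})*f\|\le C(g_1^p+g_2^p),\qquad\|f-K_{g_1}*_xf\|\le Cg_1^p,$$

where $*_x$ is convolution in $x$ alone. The operator $E\widehat T$ has integral kernel $(K_{g_1}\otimes K_{g_2})*f$. By the Cauchy–Schwarz inequality, $\|E\widehat T-T\|\le C(g_1^p+g_2^p)$, and the same bound holds for the adjoint.

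By (1),

$$E(\widehat h-\widehat Tm_0)=K_{g_2}*T(m_0-K_{g_1}*m_0).$$

The map $m\mapsto T(m-K_{g_1}*m)$ has integral kernel $f-K_{g_1}*_xf$. By Young's inequality, this expectation therefore has norm at most $Cg_1^p$.

*Step II (variances).* For fixed $u$, independence, boundedness of $f_X$ and Young's inequality give

$$E\|\widehat Tu-E\widehat Tu\|^2\le\frac{\|K_{g_2}\|^2}{n}\,E\big[(K_{g_1}*u)(X)^2\big]\le\frac{C\|u\|^2}{ng_2^{d_2}}.$$

Exchanging $X$ and $W$ bounds the variance of $\widehat T^*h$ by $C\|h\|^2/(ng_1^{d_1})$. Replacing $(K_{g_1}*u)(X)$ by $Y-(K_{g_1}*m_0)(X)$, whose second moment is bounded, bounds the variance of $\widehat h-\widehat Tm_0$ by $C/(ng_2^{d_2})$. Writing $b_k=(ng_k^{d_k})^{-1/2}$, we have

$$\delta\le C(b_2+g_1^p),\qquad\eta\le C(b_2+g_1^p+g_2^p),\qquad\eta_*\le C(b_1+g_1^p+g_2^p).$$

Since $\alpha^{\min(\mu-1/2,\,1/2)}\le\alpha^{s-t}\le\alpha^{-1/2}$, Theorem 2.2(ii) gives (8).

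*Step III (the rate).* Under the stated choice, $b_2=\alpha^{s+1/2}$ and $g_2^p=\alpha^t$. Also,

$$2N-N_1=(2s+1-2t)(2p-d_1)+2t(d_2-d_1)\ge0.$$

Hence $g_1^p=n^{-(2s+1)p/N_1}\le\alpha^{s+1/2}$ and $b_1=n^{-2tp/N_1}\le\alpha^t$. Every term of (8) is therefore $O(\alpha^s)=O(n^{-sp/N})$. ■
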